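\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{epigraph}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\dist{\mathrm{dist}}
\def\sign{\mathrm{sign}}
\def\tr{\mathrm{tr}}
\def\ba{\mathbf{a}}
\def\be{\mathbf{e}}
\def\bk{\mathbf{k}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bU{\mathbf{U}}
\def\bY{\mathbf{Y}}

\title{\bf A Pythagorean Inequality for Skewed Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut $\RR^n$ by $n$ families of equally spaced parallel hyperplanes with linearly independent normals. If the families are perpendicular, the squared distance from a uniformly random point to the nearest vertex is a sum of independent random variables. We prove that, for given spacings, this is the extreme case: tilting the families cannot decrease the expectation of any nondecreasing concave function of the squared distance. In particular, the mean squared distance to any lattice is at least $\frac1{12}\sum_i\lambda_i^{-2}$, where $\lambda_i$ are the successive minima of the dual lattice, with equality exactly for rectangular lattices. Moreover, in every dimension, equal balls at the vertices of a skewed grid cover at most $e$ times the fraction of space that they cover in the perpendicular grid with the same spacings. The main inequality extends to independent stationary families in any number of directions. We apply it to tiles of $\ZZ^n$, to integer least squares, and to heights of principally polarized abelian varieties.
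\end{abstract}

\noindent{\it Keywords:} Central Limit Theorem, Increasing Concave Order, Lattice, Measure Concentration, Transference Inequality.

\section{Introduction: A Leaning Cube}\label{sec:intro}

\begin{epigraphs}
\qitem{{\it Geometry is the art of reasoning well from badly drawn figures.}}{A saying quoted by Henri Poincar\'e}
\end{epigraphs}

How badly may the figure be drawn? If its right angles are not quite right, the Pythagorean theorem is lost, and much of what we know about high dimensions is lost with it.

Here is an example. Starting from a puzzle in \cite{steele}, \cite{BP} place equal balls at the vertices of the cube $[-1,1]^n$ and a light at its center. They show that the balls go from blocking almost no light to blocking almost all of it as their radius crosses a window of bounded width around $\sqrt{(1-2/\pi)n}$. The overlaps of the $2^n$ shadows never have to be examined. The nearest vertex can be found one coordinate at a time, and the Central Limit Theorem (CLT) does the rest.

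The same reasoning works if we continue the arrangement periodically, with a ball of radius $r$ at every point whose coordinates are odd integers. By Weyl's equidistribution theorem, for almost every ray of light the long-run fraction of its length inside the balls equals the fraction of space that they cover. This fraction is $\PP(\zeta_1^2+\cdots+\zeta_n^2\le r^2)$, where the $\zeta_i$ are independent and uniform on $[-1,1]$. Since $\zeta_i^2$ has mean $1/3$ and variance $4/45$, the fraction tends to the standard normal distribution function $\Phi(z)$ when
\begin{equation}\label{window}
r=r_n(z)=\sqrt{n/3}+z/\sqrt{15}.
\end{equation}

Now let the cubes lean. Keep opposite faces at distance 2, but allow any angles between the faces. Can smaller balls do the same job?

The plane gives conflicting advice. Take two families of lines with unit spacing, whose unit normals have inner product $c\in[0,1)$. There are $\sqrt{1-c^2}$ vertices per unit area, so leaning makes them scarcer. On the other hand, it can place them better. For $c=1/2$ they form the hexagonal lattice, and discs of radius $2/3$ cover the plane, while the square grid needs radius $1/\sqrt2$. We will see that the mean squared distance to the nearest vertex is
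\begin{equation}\label{cubic}
\frac16+\frac{c^3}{6(1+c)(1-c^2)}.
\end{equation}
The square wins, but the two effects cancel exactly at order $c^2$. In high dimensions the cubic lattice is a poor way to place points, so one might expect this narrow victory to turn into a defeat. We prove that it never does.

\section{A Question About Right Angles}\label{sec:question}

Let $L$ be a lattice of full rank in $\RR^n$, and let
$$L^*=\{\ba:\ \ba\cdot\bx\in\ZZ\text{ for all }\bx\in L\}$$
be its dual. A nonzero $\ba\in L^*$ defines a family of parallel hyperplanes $\{\ba\cdot\bx\in\ZZ\}$, with spacing $1/\|\ba\|$, which contains $L$. If $\ba_1,\dots,\ba_n$ is a basis of $L^*$, then $L$ is the set of vertices of the {\it grid} formed by the corresponding families. The successive minimum $\lambda_i(L^*)$ is the least radius of a centered closed ball that contains $i$ linearly independent vectors of $L^*$.

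Let $\bU$ be uniform in a fundamental domain of $L$, and put $d=\dist(\bU,L)$. Then $\PP(d\le r)$ is the fraction of space covered by the balls of radius $r$ centered at the points of $L$. \cite{ordentlich} calls this function the Voronoi spherical cdf. The number $\EE d^2$ is the second moment of the Voronoi cell, or the mean squared error of $L$ as a quantizer \citep{CS}.

For random variables $V,W$ with values in $[0,\infty]$, write $V\succeq W$ if
$$\EE(\lambda-V)_+\le\EE(\lambda-W)_+\qquad\text{for all real }\lambda.$$
This is the {\it increasing concave order}. It is transitive, and it is preserved when an independent nonnegative variable is added to both sides. It implies $\EE g(V)\ge\EE g(W)$ for every nondecreasing concave $g$, because $g-g(0)$ is a monotone limit of nonnegative combinations of the functions $\min(x,\lambda)$. Here is the main result.

\begin{thm}\label{main}
Let $\ba_1,\dots,\ba_m$ be linearly independent vectors of $L^*$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[-\frac12,\frac12]$, and put $T=\sum_i\xi_i^2/\|\ba_i\|^2$. Then:
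\begin{enumerate}
\item $d^2\succeq T$.
\item $\EE d^2\ge\frac1{12}\sum_i\|\ba_i\|^{-2}$, with equality if and only if the $\ba_i$ form an orthogonal basis of $L^*$.
\item $\PP(d\le r)\le e\,\PP(T\le r^2)$ for every $r>0$.
\end{enumerate}
\end{thm}

The variable $T$ is the squared distance for the perpendicular grid with the same spacings. Choosing the $\ba_i$ as short as possible gives the sharp transference inequality
\begin{equation}\label{transference}
\EE d^2\ \ge\ \frac1{12}\sum_{i=1}^n\frac1{\lambda_i(L^*)^2}.
\end{equation}

Let us compare this with earlier work. The first term of (\ref{transference}) alone is an elementary bound. The inequality $\EE d^2\ge\frac13\max_{\bx}\dist^2(\bx,L)$ of \cite{magazinov} strengthens that bound, but in terms of the covering radius. The classical bound of \cite{zador} compares the Voronoi cell with a ball of the same volume. Together with Hadamard's inequality it gives
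$$\EE d^2\ge(1+o(1))\,\frac{n}{2\pi e}\,\Big(\prod_{i=1}^n\lambda_i(L^*)^{-2}\Big)^{1/n}.$$
Inequality (\ref{transference}) replaces the geometric mean by the arithmetic mean, and $2\pi e\approx17.08$ by the best possible constant 12. No argument based on volume alone can do this, since Zador's bound is asymptotically attained by random lattices; see \cite{ordentlich}.

The transference theorems of \cite{banaszczyk} bound $d$ from above. So does the algorithm of \cite{babai}, which shows that part 2 is reversed if a basis $\ba_i$ of $L^*$ is replaced by its Gram--Schmidt orthogonalization. Closest in spirit to Theorem~\ref{main} are two results in which right angles are also extremal: the inequality of \cite{sidak} for Gaussian measures of slabs, and the correlation inequality of \cite{RS} for Gaussian sums over sublattices. Neither concerns the distance to the nearest lattice point.

\section{The Mean in the Plane}\label{sec:plane}

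In two dimensions we can compute $\EE d^2$ directly. The calculation will also settle the equality case in every dimension.

Every planar lattice has vectors with $\bv_1+\bv_2+\bv_3=0$, any two of which form a basis, such that $p_k=-\bv_i\cdot\bv_j\ge0$ whenever $\{i,j,k\}=\{1,2,3\}$ \citep{CS92}. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $p_1,p_2,p_3$. Then $\|\bv_k\|^2=p_i+p_j$, and a fundamental domain has area $\sqrt{\sigma_2}$.

\begin{prop}\label{plane}
For $n=2$ we have $12\,\EE d^2=\sigma_1+\sigma_3/\sigma_2$. If $\ba_1,\ba_2\in L^*$ are linearly independent and not perpendicular, then $12\,\EE d^2>\|\ba_1\|^{-2}+\|\ba_2\|^{-2}$.
\end{prop}

\begin{proof}
The Voronoi cell has an edge bisecting each of $\pm\bv_k$. This edge is at distance $h_k=\|\bv_k\|/2$ from the origin and has half-length $l_k=h_kp_k/\sqrt{\sigma_2}$. Thus the cell consists of four right triangles with legs $h_k,l_k$ for each $k$. The integral of $\|\bx\|^2$ over one such triangle is $h_kl_k(3h_k^2+l_k^2)/12$. Therefore
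\begin{align*}
\EE d^2&=\frac1{48\sigma_2}\sum_k(p_i+p_j)^2\Big(3p_k+\frac{p_k^3}{\sigma_2}\Big)\\
&=\frac{3(\sigma_1\sigma_2+3\sigma_3)+(\sigma_1\sigma_2-5\sigma_3)}{48\sigma_2},
\end{align*}
which is the first claim.

Number the vectors so that $p_1\ge p_2\ge p_3$. The identity $\|\sum m_i\bv_i\|^2=\sum_kp_k(m_i-m_j)^2$ shows that the successive minima of $L$ are $\|\bv_1\|$ and $\|\bv_2\|$. The lattice $L^*$ is $L$ turned through a right angle and divided by $\sqrt{\sigma_2}$. Hence
\begin{equation}\label{planebound}
\begin{split}
\|\ba_1\|^{-2}+\|\ba_2\|^{-2}&\le\frac{\sigma_2}{p_2+p_3}+\frac{\sigma_2}{p_1+p_3}\\
&=p_1+p_2+\frac{p_2p_3}{p_2+p_3}+\frac{p_1p_3}{p_1+p_3}.
\end{split}
\end{equation}
If $p_3>0$, put $x_k=1/p_k$. Then $12\,\EE d^2$ exceeds the right side of (\ref{planebound}) by
$$\frac1{x_3}-\frac1{x_1+x_3}-\frac1{x_2+x_3}+\frac1{x_1+x_2+x_3},$$
which is positive by the strict convexity of $1/x$. If $p_3=0$, the lattice is rectangular and the right side of (\ref{planebound}) equals $12\,\EE d^2$. Two independent vectors that attain the successive minima of a rectangular lattice are perpendicular, so in this case (\ref{planebound}) is strict.
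\end{proof}

For the grid in Section~\ref{sec:intro}, the three parameters are $1/(1+c)$, $1/(1+c)$ and $c/(1-c^2)$. This gives (\ref{cubic}).

\section{One Family at a Time}\label{sec:proof}

Such a calculation is out of reach for large $n$. The Voronoi cell can have exponentially many facets, and even finding the nearest lattice point is NP-hard \citep{vEB}. But some independence survives the tilting. Seen from a random point, the families of hyperplanes are shifted independently of each other, whatever the angles between them. We will add the families one at a time, and each step will be a problem on the real line.

We begin with an inequality that compares a diameter of a circle with its circumference.

\begin{prop}\label{circle}
Let $X$ and $Y$ be independent bounded random variables with mean zero. Then, for every $r>0$,
$$2\int_{-r}^r\EE|t-X-Y|\,dt\ \le\ \int_0^{2\pi}\EE|r\cos\theta-X|\;\EE|r\sin\theta-Y|\,d\theta.$$
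\end{prop}

\begin{proof}
By scaling, we may take $r=1$. Put
$$\alpha(t)=\EE|t-X|-|t|,\qquad\beta(t)=\EE|t-Y|-|t|.$$
These functions are Lipschitz. They are nonnegative and have compact support, because $X$ and $Y$ are bounded and centered. Since $\alpha'(t)=\EE\,\sign(t-X)-\sign(t)$ almost everywhere, $\alpha$ is nondecreasing for $t<0$ and nonincreasing for $t>0$. The same holds for $\beta$.

In the sense of distributions, $X$ has law $\delta_0+\alpha''/2$ and $Y$ has law $\delta_0+\beta''/2$. Convolving both with $|t|$, whose second derivative is $2\delta_0$, gives
$$\EE|t-X-Y|=|t|+\alpha(t)+\beta(t)+\tfrac12(\alpha'*\beta')(t).$$
Now expand both sides of the proposed inequality. Each contains the terms $2+2\int_{-1}^1(\alpha+\beta)$. After cancelling them, it remains to prove
\begin{equation}\label{bilinear}
\iint_{|t+s|\le1}d\alpha(t)\,d\beta(s)\ \le\ \int_0^{2\pi}\alpha(\cos\theta)\,\beta(\sin\theta)\,d\theta.
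\end{equation}

Both sides of (\ref{bilinear}) are bilinear. We have $\alpha=\int_0^{\alpha(0)}\one\{\alpha>y\}\,dy$, where each set $\{\alpha>y\}$ is a bounded open interval containing 0, and likewise for $\beta$. So it suffices to prove (\ref{bilinear}) for the indicators of intervals $(-a',a)$ and $(-b',b)$ with $a,a',b,b'>0$. In that case $d\alpha=\delta_{-a'}-\delta_a$ and $d\beta=\delta_{-b'}-\delta_b$, and the left side is
$$\one\{a+b\le1\}+\one\{a'+b'\le1\}-\one\{|a-b'|\le1\}-\one\{|b-a'|\le1\}.$$
The right side is the length of the part of the unit circle inside the rectangle $(-a',a)\times(-b',b)$.

If the first two indicators both equal 1, so do the last two. Hence the left side is at most 1. It equals 1 only if one of the first two indicators is 1 and the last two vanish. By symmetry, suppose that $a'+b'\le1$. Then $|a-b'|>1$ and $|b-a'|>1$ force $a>1$ and $b>1$. The rectangle therefore contains a quarter of the circle, and the right side is at least $\pi/2>1$.
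\end{proof}

Call a random function $\psi:\RR\to\RR$ a {\it profile} if its law is invariant under shifts of the argument, its values lie in a fixed interval $[0,\Lambda]$, and $t^2+\psi(t)$ is convex. For any bounded continuous $\psi$, write
$$M(\psi)=\min_{t\in\RR}\,\big(t^2+\psi(t)\big).$$
The sum of two profiles need not be a profile. We handle it by bounding a maximum by half of the total variation, which is an integrated form of the level-crossing method of \cite{rice}.

\begin{prop}\label{profiles}
If $\psi$ and $\phi$ are independent profiles, then
$$M(\psi+\phi)\succeq M(\psi)+M(\phi).$$
\end{prop}

\begin{proof}
Let $f$ be a convex, nonincreasing $C^2$ function that vanishes for all large arguments. Such functions approximate $(\lambda-x)_+$ uniformly. So it is enough to show that $\EE f(M(\psi+\phi))\le\EE f(M(\psi)+M(\phi))$.

Let $\psi'$ denote the right derivative. Convexity gives
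$$\psi(t+v)\ge\psi(t)+v\psi'(t)-v^2.$$
Taking $v=\psi'(t)/2$ shows that $|\psi'|\le2\sqrt\Lambda$. Put
$$X_t=-\psi'(t)/2,\qquad Y_t=-\phi'(t)/2,\qquad W=\psi(0)+\phi(0).$$
By stationarity and independence, the law of $(\psi(t),X_t,\phi(s),Y_s)$ does not depend on $(t,s)$. For every $C^1$ function $G$,
$$0=\EE\big[G(\psi(1))-G(\psi(0))\big]=\int_0^1\EE\big[G'(\psi(t))\psi'(t)\big]dt=-2\,\EE\big[G'(\psi(0))X_0\big].$$
The same argument applies to $\phi$. Hence, conditionally on $(\psi(0),\phi(0))$, the variables $X_0$ and $Y_0$ are independent and bounded, and have mean zero.

If $h$ is locally Lipschitz and $h(t)\to\infty$ as $|t|\to\infty$, then $f\circ h$ rises from 0 to $f(\min h)$ and returns to 0. Therefore
\begin{equation}\label{variation}
f(\min h)\le-\frac12\int_{\RR}|h'(t)|\,f'(h(t))\,dt.
\end{equation}
If $h$ is convex, it is monotone on each side of a minimum point. Then (\ref{variation}) is an equality, and this is so for every $C^1$ function $f$ that vanishes for large arguments.

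Apply (\ref{variation}) to $h(t)=t^2+\psi(t)+\phi(t)$ and take expectations. Using $-f'(W+t^2)=\int_{|t|}^\infty2rf''(W+r^2)\,dr$, we obtain
\begin{align}
\EE f(M(\psi+\phi))&\le-\EE\int_{\RR}|t-X_0-Y_0|\,f'(W+t^2)\,dt\notag\\
&=\EE\int_0^\infty rf''(W+r^2)\left[2\int_{-r}^r|t-X_0-Y_0|\,dt\right]dr.\label{diameter}
\end{align}
Next apply the equality case twice, first to $t^2+\psi(t)$ and then to $s^2+\phi(s)$. This gives
$$f(M(\psi)+M(\phi))=\iint_{\RR^2}|t-X_t|\,|s-Y_s|\,f''\big(t^2+s^2+\psi(t)+\phi(s)\big)\,dt\,ds.$$
By stationarity and a change to polar coordinates, the expectation of this quantity is
\begin{equation}\label{circumference}
\EE\int_0^\infty rf''(W+r^2)\left[\int_0^{2\pi}|r\cos\theta-X_0|\,|r\sin\theta-Y_0|\,d\theta\right]dr.
\end{equation}
Condition on $(\psi(0),\phi(0))$, which fixes $W$. Since $f''\ge0$, Proposition~\ref{circle} shows that (\ref{diameter}) is at most (\ref{circumference}).
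\end{proof}

We return to geometry. A random closed set is {\it stationary} if its law is invariant under translations. Write $D(A)=\dist^2(0,A)$, with $D(\emptyset)=\infty$. For a unit vector $\bu$ and a set $B\subset\RR$, let $B^{\bu}=\{\bx\in\RR^n:\bx\cdot\bu\in B\}$. The next result is the Pythagorean inequality of the title.

\begin{thm}\label{pythagoras}
Let $A\subset\RR^n$ and $B_1,\dots,B_m\subset\RR$ be independent stationary random closed sets. For arbitrary unit vectors $\bu_1,\dots,\bu_m\in\RR^n$,
$$D\big(A\cap B_1^{\bu_1}\cap\cdots\cap B_m^{\bu_m}\big)\ \succeq\ D(A)+D(B_1)+\cdots+D(B_m).$$
\end{thm}

\begin{proof}
An intersection of independent stationary sets is stationary. By induction, it is therefore enough to treat one set $B$ and one vector $\bu$. Fix $\lambda>0$ and define
\begin{align*}
\psi(t)&=\sup_{z\in\RR}\Big[\min\{\dist^2(z\bu,A),\lambda\}-(t-z)^2\Big],\\
\phi(t)&=\sup_{z\in\RR}\Big[\min\{\dist^2(z,B),\lambda\}-(t-z)^2\Big].
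\end{align*}
This is the familiar regularization by parabolas; compare \cite{LL}. The two functions are independent and stationary, with values in $[0,\lambda]$. Adding $t^2$ to either one gives a supremum of affine functions, so both are profiles. The choice $z=0$ shows that
\begin{equation}\label{lower}
M(\psi)\ge\min\{D(A),\lambda\},\qquad M(\phi)\ge\min\{D(B),\lambda\}.
\end{equation}

Let $\bx\in A\cap B^{\bu}$ and $t=\bx\cdot\bu$. For every $z$,
$$\dist^2(z\bu,A)\le\|\bx-z\bu\|^2=\|\bx\|^2-t^2+(t-z)^2,\qquad\dist^2(z,B)\le(t-z)^2.$$
Thus $\psi(t)\le\|\bx\|^2-t^2$ and $\phi(t)=0$. It follows that $\|\bx\|^2\ge t^2+\psi(t)+\phi(t)$, and hence $D(A\cap B^{\bu})\ge M(\psi+\phi)$. Proposition~\ref{profiles} and (\ref{lower}) now give
$$\EE\big(\lambda-D(A\cap B^{\bu})\big)_+\le\EE\big(\lambda-M(\psi)-M(\phi)\big)_+\le\EE\big(\lambda-D(A)-D(B)\big)_+,$$
as required.
\end{proof}

The sets $B_i$ may be periodic sets, Poisson processes or unions of intervals, and $m$ may exceed $n$. We need only randomly shifted arithmetic progressions.

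\begin{proof}[Proof of Theorem~\ref{main}]
Let $L'=\{\bx:\ba_i\cdot\bx\in\ZZ\text{ for all }i\}$, so that $L\subset L'$. Every nontrivial integer combination of the $\ba_i$ is a nonzero vector of $L^*$, and the corresponding character of $\RR^n/L$ has mean zero. Hence the numbers $\ba_i\cdot\bU$ are independent and uniform modulo 1. The sets
$$B_i=(\ZZ-\ba_i\cdot\bU)/\|\ba_i\|$$
are therefore independent and stationary, and $\sum_iD(B_i)$ has the law of $T$. With $\bu_i=\ba_i/\|\ba_i\|$, we have $L'-\bU=\bigcap_iB_i^{\bu_i}$. Theorem~\ref{pythagoras}, with $A=\RR^n$, gives
$$d^2\ge\dist^2(\bU,L')\succeq T.$$
This proves part 1 and, since $\EE\xi_i^2=1/12$, the inequality in part 2.

An orthogonal basis clearly gives equality in part 2. Conversely, suppose that equality holds. Then the continuous functions $\dist(\cdot,L)$ and $\dist(\cdot,L')$ coincide, so $L=L'$ and the $\ba_i$ form a basis of $L^*$. For $i\ne j$, apply Theorem~\ref{pythagoras} with $A=B_i^{\bu_i}\cap B_j^{\bu_j}$ and the remaining families. It yields $12\,\EE D(A)\le\|\ba_i\|^{-2}+\|\ba_j\|^{-2}$. But $D(A)$ is the squared distance from a uniform point to the planar lattice dual to $\ZZ\ba_i+\ZZ\ba_j$. By Proposition~\ref{plane}, $\ba_i$ and $\ba_j$ are perpendicular.

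For part 3 we use a standard device from the theory of tail inequalities; see \cite{bentkus}. Let $F(t)=\PP(T\le t)$. Since $T$ is a convex function of a uniform point in a cube, $F$ is a marginal of the indicator of a convex set. It is therefore log-concave \citep{prekopa}. Put $s=r^2$. Then $F(s)>0$, and we may assume that $F(s)<1$. A supporting line of $\log F$ at $s$ has some slope $\theta>0$, so $F(t)\le F(s)e^{\theta(t-s)}$ for all $t$. With $\lambda=s+1/\theta$, part 1 gives
$$\PP(d^2\le s)\le\theta\,\EE(\lambda-d^2)_+\le\theta\,\EE(\lambda-T)_+=\theta\int_{-\infty}^\lambda F(t)\,dt\le eF(s).$$
This completes the proof.
\end{proof}

\section{Concentration Without Right Angles}\label{sec:conc}

We can now answer the opening question. A comparison of volumes shows only that the balls need radius about $\sqrt{2n/(\pi e)}\approx0.484\sqrt n$. In fact, to cover any fixed fraction of space, they need the same radius $\sqrt{n/3}\approx0.577\sqrt n$ as in the cubic grid, up to an additive constant.

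\begin{corr}\label{threshold}
Let $p_n^*(r)$ be the supremum of $\PP(d\le r)$ over all grids in $\RR^n$ whose $n$ spacings equal 2. Then:
\begin{enumerate}
\item $p_n^*\big(\sqrt{n/3}-x\big)\le e^{-5x^2/6}$ for all $n$ and $0\le x\le\sqrt{n/3}$.
\item For fixed $z$ and $r_n(z)$ as in (\ref{window}), every limit point of $p_n^*(r_n(z))$ lies between $\Phi(z)$ and $e\,\Phi(z)$.
\end{enumerate}
\end{corr}

\begin{proof}
For $\theta\ge0$, Theorem~\ref{main} and the inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ give
$$\EE e^{-\theta d^2}\le\big(\EE e^{-\theta\zeta_1^2}\big)^n\le\exp(-n\theta/3+n\theta^2/10).$$
Markov's inequality with $\theta=5y/n$ yields $\PP(d^2\le n/3-y)\le\exp(-5y^2/(2n))$. The first statement follows by taking $y=x(2\sqrt{n/3}-x)\ge x\sqrt{n/3}$. The second follows from the CLT for the cubic grid and part 3 of Theorem~\ref{main}.
\end{proof}

Could the factor $e$ be replaced by 1, at least for large $n$? It could not. A slight tilt can make the upper tail of the distance thinner.

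To see this, let $\be_0,\dots,\be_n$ be orthonormal and $\eta=\sqrt{3/(2n)}$. Take the grid with spacings 2 and normals $\bu_i=\sqrt{1-\eta}\,\be_i+\sqrt\eta\,\be_0$, in the span of these $n$ vectors. Then $d^2$ has the law of the least value of $\|\bx\|^2$ over $\bx\in\RR^{n+1}$ with $\bx\cdot\bu_i\in\zeta_i+2\ZZ$ for all $i$. Try the two values $x_0=0$ and $x_0=\eta^{-1/2}$, choose the other coordinates optimally, and average. We get
$$d^2\le\frac1{2\eta}+\frac1{1-\eta}\sum_{i=1}^n\frac{\zeta_i^2+(1-|\zeta_i|)^2}2.$$
The summands have mean $1/3$ and variance $1/180$, and $1/(2\eta)+\eta n/3=\sqrt{2n/3}$. By the CLT,
$$\liminf_{n\to\infty}\PP(d\le r_n(z))\ge\Phi\Big(4\big(z-\sqrt{15/2}\big)\Big),$$
which exceeds $\Phi(z)$ for $z\ge4$.

So the usual stochastic order fails, even in the limit. The order in Theorem~\ref{main} is exactly the right one.

\begin{prop}\label{necessary}
Let $g\in C^2[0,\infty)$. If $\EE g(d^2)\ge\EE g(T)$ for all grids in all dimensions, then $g$ is nondecreasing and concave.
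\end{prop}

\begin{proof}
For the planar grid of Section~\ref{sec:intro}, write $\Delta(h)=\EE h(d^2)-\EE h(T)$. Fix $u,\epsilon>0$. Scale this grid by $\sqrt\epsilon$, and add $N$ new perpendicular directions with spacing $\sqrt{12u/N}$. As $N\to\infty$, the Law of Large Numbers gives $\Delta(\tilde g)\ge0$, where $\tilde g(x)=g(u+\epsilon x)$. Fixing $c>0$ and letting $\epsilon\to0$, we see from (\ref{cubic}) that $g'(u)\ge0$.

Suppose that $g''(u)>0$, and fix $\epsilon$ such that $\tilde g''>0$ on $[0,1]$. Let $k(x)=(\frac14-x)_+^3$. The open discs of radius $\frac12$ at the vertices are disjoint, so
$$\Delta(k)=\big(\sqrt{1-c^2}-1\big)\,\EE k(T).$$
For small $\delta>0$ and large $C$, the function $Cx+\delta k(x)-\tilde g(x)$ is nondecreasing and concave on $[0,1]$. When $c$ is small, this interval contains all values of $d^2$ and $T$. Theorem~\ref{main} and (\ref{cubic}) then give $\Delta(\tilde g)\le\delta\,\Delta(k)+O(c^3)$. The right side is negative for small $c>0$, a contradiction.
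\end{proof}

\section{Tiles, Satellites and Heights}\label{sec:apps}

Consider a bounded measurable set whose integer translates tile $\RR^n$. Let $s_1,\dots,s_n$ be the principal standard deviations of a uniform point in it. It is elementary that the unit cube minimizes $\sum s_i^2$. It does not minimize $\prod s_i$ when $n\ge2$. We can locate the dividing line between these facts.

\begin{corr}\label{tiles}
Every such tile satisfies $s_1+\cdots+s_n\ge n/\sqrt{12}$. For $n\ge2$ and $q>0$, the cube minimizes $\sum s_i^q$ if and only if $q\ge1$.
\end{corr}

\begin{proof}
Translate the tile so that a uniform point $\bY$ in it has mean zero, and let $\Gamma$ be its covariance matrix. The point $\Gamma^{-1/4}\bY$ is uniform modulo $L=\Gamma^{-1/4}\ZZ^n$. The dual basis vectors $\Gamma^{1/4}\be_i$ have squared lengths $(\Gamma^{1/2})_{ii}$. Therefore
$$\tr\,\Gamma^{1/2}=\EE\|\Gamma^{-1/4}\bY\|^2\ge\EE d^2\ge\frac1{12}\sum_i\frac1{(\Gamma^{1/2})_{ii}}\ge\frac{n^2}{12\,\tr\,\Gamma^{1/2}}.$$
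This is the first claim. The case $q\ge1$ follows by convexity.

For $q<1$ it suffices to give a planar counterexample and take its product with a cube. Take the Voronoi cell of $\ZZ^2$ for the form $y_1^2+y_2^2+2cy_1y_2$, where $0<c<1$. By (\ref{cubic}), the mean of the form over this cell is $Q(c)=\frac16\big(1-\frac{c^2}{1+c}\big)$. By symmetry $\Gamma_{11}=\Gamma_{22}$. Also $2\Gamma_{11}+2c'\Gamma_{12}\ge Q(c')$ for all $c'\in(0,1)$, with equality at $c'=c$. Hence $2\Gamma_{12}=Q'(c)$, which gives
$$12\Gamma_{12}=-2c+O(c^2),\qquad12\Gamma_{11}=1+c^2+O(c^3).$$
The eigenvalues are $\Gamma_{11}\pm\Gamma_{12}$, so $\sum(\sqrt{12}\,s_i)^q=2+q(q-1)c^2+O(c^3)$. This is less than 2 for small $c$.
\end{proof}

In precise GPS positioning, one observes $\bY\sim N(\bk,\Sigma)$ and must recover a vector $\bk\in\ZZ^n$ of whole numbers of wavelengths. The integer least squares estimator $\hat\bk$ minimizes $\|\Sigma^{-1/2}(\bY-\bk)\|$ over $\ZZ^n$; see \cite{teunissen}. If the errors were independent, it would succeed with probability
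$$P_0=\prod_{i=1}^n\Big(2\Phi\big(1/(2\sqrt{\Sigma_{ii}})\big)-1\Big).$$
It is known that correlation cannot lower the success probability. Theorem~\ref{main} limits how much it can raise it.

\begin{corr}\label{gps}
If $\Sigma$ is positive definite with correlation matrix $R$, then
$$P_0\le\PP(\hat\bk=\bk)\le P_0/\sqrt{\det R}.$$
\end{corr}

\begin{proof}
The success probability is the standard Gaussian measure of the Voronoi cell of $L=\Sigma^{-1/2}\ZZ^n$. No other fundamental domain has larger measure. In particular, $\hat\bk$ does at least as well as coordinatewise rounding, which succeeds with probability at least $P_0$ by \cite{sidak}. For the upper bound, take $\ba_i=\Sigma^{1/2}\be_i$. Then
$$\PP(\hat\bk=\bk)=\frac{\EE e^{-d^2/2}}{\sqrt{(2\pi)^n\det\Sigma}}\le\frac{\EE e^{-T/2}}{\sqrt{(2\pi)^n\det\Sigma}}=P_0\sqrt{\frac{\prod_i\Sigma_{ii}}{\det\Sigma}},$$
which is the claim.
\end{proof}

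Our last application is to number theory. Let $A$ be a principally polarized abelian variety of dimension $g$ over a number field $K$. For each embedding $\nu:K\to\mathbb C$, the polarization makes the period lattice of $A_\nu$ a Euclidean lattice. The ``matrix lemma'' says that short periods force the stable Faltings height $h_F(A)$ to be large. We normalize $h_F$ as in \cite{autissier}, whose version of the lemma uses the shortest period. Inserting (\ref{transference}) into his argument allows all the short periods to contribute, with no loss in the coefficient.

\begin{corr}\label{height}
Let $S_\nu$ be the sum of $\rho^{-2}$ over those successive minima $\rho$ of the period lattice of $A_\nu$ that are less than 1. For every $0<\epsilon<1$,
$$h_F(A)\ge\frac{(1-\epsilon)\pi}{6\,[K:\mathbb Q]}\sum_\nu S_\nu-\frac g2\log\frac{2\pi^2}\epsilon.$$
\end{corr}

\begin{proof}
We use the following inequality of Bost; see \cite{autissier} and the appendix of \cite{GR}:
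$$h_F(A)\ge-\frac g2\log(2\pi^2)+\frac1{[K:\mathbb Q]}\sum_\nu J_\nu,\qquad J_\nu=\log\int\|\vartheta\|^2-\int\log\|\vartheta\|^2.$$
Here $\|\vartheta\|$ is the normalized absolute value of the theta function, and the integrals are taken with respect to Haar probability measure on $A_\nu$.

Fix $\nu$. The alternating Riemann form takes integer values on periods, and it is bounded by the product of their lengths. So it vanishes on every pair of periods shorter than 1, and these periods lie in a primitive Lagrangian sublattice. We can therefore choose a symplectic basis such that $A_\nu=\mathbb C^g/(\ZZ^g+\tau\ZZ^g)$ and all of them lie in $\ZZ^g$. With $H=\mathrm{Im}\,\tau$, a period $\ba\in\ZZ^g$ has length $\|H^{-1/2}\ba\|$. Theorem~\ref{main} for $L=H^{1/2}\ZZ^g$ now gives $\EE d^2\ge S_\nu/12$.

Put $\Theta_t(\by)=\sqrt{\det H}\sum_{\bv\in L}e^{-2\pi t\|\by-\bv\|^2}$, so that $\EE\Theta_t(\bU)=(2t)^{-g/2}$. By Parseval's identity, the average of $\|\vartheta\|^2(\bx+\tau\by)$ over $\bx\in[0,1]^g$ is $\Theta_1(H^{1/2}\by)$. Moreover, $\Theta_1(\bU)\le e^{-2\pi(1-\epsilon)d^2}\Theta_\epsilon(\bU)$. Two applications of Jensen's inequality give
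$$J_\nu\ge\log\EE\Theta_1(\bU)-\EE\log\Theta_1(\bU)\ge2\pi(1-\epsilon)\,\EE d^2+\frac g2\log\epsilon.$$
Substitution into Bost's inequality finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Is the cube a good shape or a bad one? The answer depends on what is held fixed. Among lattices with a given number of points per unit volume, the cubic lattice is far from the best quantizer in high dimensions. Among grids with given spacings, the perpendicular grid is the unique best one. Whatever tilting gains in the shape of the Voronoi cell, it loses more in the number of vertices.

\cite{BP} explain their threshold through concentration of measure in product spaces, following \cite{talagrand}. For a skewed grid, the random point still lives in a product space, but its squared distance to the nearest vertex is no longer a sum. Theorem~\ref{main} shows that the lower tail of that sum is inherited nonetheless, up to a factor $e$.

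Three questions remain open here. First, we do not know the best constant in part 3 of Theorem~\ref{main}; we have shown only that it lies in $(1,e]$. Second, we do not know whether $D(A\cap A')\succeq D(A)+D(A')$ holds for any two independent stationary sets in $\RR^n$. Our proof needs one of them to be a union of parallel hyperplanes, because (\ref{variation}) is a one-dimensional fact. Third, the proof relies on stationarity, so it does not cover the original arrangement of $2^n$ balls around a fixed light. Among all parallelepipeds centered at the origin, does the cube asymptotically minimize the typical angle between a random line and the nearest diagonal?

\end{document}
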